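# Discovering Arbitrary Overlapping Groups of Tasks in Time Polynomial in Their Number

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-task learning when the task parameters are sums of contributions from $K$ unknown groups of tasks. Known polynomial-time guarantees for finding such groups need them to be incoherent, generic or independent in some algebraic sense. We allow any $K$ subsets of the $T$ tasks, including nested and nearly equal ones, and $K$ may far exceed $T$. The group weights are independent, with unknown sparse distributions, and the task parameters are observed in Gaussian noise. Our main result is an active-set algorithm that solves a sequence of small linear programs and returns a list of $O(K\log K)$ sets containing every group. If the groups have at least logarithmic size, fewer than $\eta K$ sets on the list are spurious. The running time and the number of features needed depend on $K$ as $K^{O(\log(L/\eta))}$, where $L$ bounds the noise and the load on a task. They are therefore polynomial for fixed $L$ and $\eta$. A lower bound of $K^{\Omega(\log L)}$ shows that the dependence on $L$ is optimal, whatever the computational power of the learner.

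## 1. Introduction

Multi-task learning helps when related tasks have close-by parameters (Evgeniou & Pontil, 2004). Which tasks are related is seldom known, and a task may be related to different sets of tasks through different features. Widmer et al. (2010) therefore consider every subset of the tasks as a possible group, at exponential cost. Jawanpuria & Nath (2012) ask for a search of this power set in time polynomial in the number of groups found. Their active-set method certifies the optimality of a regularized objective, but it is not shown to find the groups that generated the data. It must also visit all subsets of a group before it reaches the group.

This paper addresses the recovery problem itself. For factorizations with binary components, Slawski et al. (2013) need time exponential in $K$. Kueng & Tropp (2021) need an independence condition that limits $K$ to about $\sqrt{2T}$.

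With independent group weights, the problem is noisy overcomplete independent component analysis with a binary mixing matrix. Its identifiability is understood (Wang & Seigal, 2024). Efficient algorithms, however, assume incoherence, randomness or well-conditioned tensor powers (Goyal et al., 2014; Anandkumar et al., 2014; Podosinnikova et al., 2019). Work on dictionary learning makes related assumptions (Arora et al., 2014a;b). For general real mixing matrices, exponentially many samples can be necessary (Anderson et al., 2014).

The closest worst-case results concern noisy population recovery (Wigderson & Yehudayoff, 2012; Lovett & Zhang, 2015; De et al., 2016). There each sample shows a single binary vector with independent errors. In our setting many groups act on the same feature, with unknown amplitudes, and they interfere in a correlated way.

Our main contribution is a polynomial-time guarantee with no condition on how the groups overlap. The difficulty is numerical. The weights of candidate groups solve a triangular linear system, and inverting it may greatly amplify sampling error. Goaoc et al. (2015) meet the same obstacle for inclusion–exclusion formulas. We avoid bounding the inverse. The system has determinant one, and we show that this prevents the error from being large at *many* candidates. That is enough to keep the active set small without ever losing a true group.

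Section 2 describes the model. Sections 3 and 4 give the convex formulation and the algorithm. Section 5 contains the lower bound and two extensions. All proofs are in the appendix.

## 2. Notations and set-up

The tasks are $[T]=\{1,\dots,T\}$, and $\mathbf 1_w$ is the indicator vector of $w\subseteq[T]$. We write $\log$ for the logarithm to base 2.

Let $\mathcal G$ be an unknown family of at most $K$ distinct non-empty groups. Group $w$ puts weight $h_w^j$ on feature $j$, and each task adds up the weights of its groups. We observe noisy single-task estimates

$$Y^j=\sum_{w\in\mathcal G}h_w^j\,\mathbf 1_w+\xi^j\in\mathbb R^T,\qquad j=1,\dots,n. \tag{1}$$

The $h_w^j$ and $\xi^j$ are independent, and their laws do not depend on $j$. The vector $\xi^j$ is a centered Gaussian with unknown covariance $\Sigma\preceq\sigma^2I$. It accounts for estimation error and for task-specific deviations. If the features come in blocks, one for each base kernel, everything below applies block by block. This also indicates which kernels each group uses.

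Gaussian weights would not determine the groups. The families $\{12,13,23\}$ and $\{1,2,3,123\}$ have the same sum $\sum_w\mathbf 1_w\mathbf 1_w^\top$. We therefore take sparse or heavier-tailed weights, of the form

$$\mathbb E\,e^{ish_w^j}=\exp\int(e^{ish}-1)\,\nu_w(dh), \tag{2}$$

where $\nu_w$ is an unknown measure. This includes Laplace weights. It also includes compound Poisson weights, which vanish on most features when $\nu_w$ has small mass. Section 5 treats Gaussian spike-and-slab weights.

We assume the following for known $K\ge2$, $\rho\in(0,1]$, $L\ge2$ and $\sigma\le L$.

* **Visibility.** Every $w\in\mathcal G$ has $\nu_w(\{1/2\le|h|\le1\})\ge\rho$.
* **Load.** Every task $t$ has $\sum_{w\ni t}\int|h|\,\nu_w(dh)\le L$.

For example, with $\rho=1/K$ and $L=2$, a task may belong to all the groups and the noise may be as large as the weights.

Let $d$ be the least positive integer with $(3/2)^d\ge4Kd$, so that $d=O(\log K)$. Put

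$$N=4Kd,\qquad \omega=\rho(4L)^{-2d}.$$

## 3. A Convex Formulation

This section shows how to discard most of the false members of a given family of candidates. We begin with the statistics that the formulation fits.

A *probe* of length $l\ge2$ is a sequence $P=(a_1,\dots,a_l)$ of vectors of the form $e_t$ or $e_t-e_{t'}$, at least one of them of the first form. Its value on a set $w$ is

$$P(w)=\prod_{i=1}^l\langle a_i,\mathbf 1_w\rangle\in\{0,\pm1\}.$$

A probe is *admissible* if $l\le d$ and, unless $\sigma^2d\le L^2$, no task occurs in more than two of its vectors.

A *triangular system* for a family $\mathcal C$ is an ordering of $\mathcal C$ together with probes $(P_x)_{x\in\mathcal C}$, such that $P_x(x)=1$ and $P_x(y)=0$ whenever $y$ comes after $x$. The next lemma adapts the halving argument behind the partial identifiers of Wigderson & Yehudayoff (2012). Our forms are homogeneous because the amplitudes are unknown. They reuse each task sparingly because of the noise.

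**Lemma 1.** *Every family $\mathcal C$ of at most $N$ non-empty sets has a triangular system of admissible probes that involve only tasks in $\bigcup\mathcal C$. It can be found in time $T\cdot\mathrm{poly}(N)$. If all members of $\mathcal C$ have at least $d$ tasks, or if $\sigma^2d\le L^2$, then all the probes can be given length $d$.*

As in Yeredor (2000) and Goyal et al. (2014), we use the fact that the logarithm of a characteristic function is additive over independent sources. Let $\Psi(u)=\ln|\mathbb E\,e^{i\langle u,Y^1\rangle}|$. For probes $P=(a_1,\dots,a_l)$ and $P'=(a_{l+1},\dots,a_{2l})$, define

$$A(P,P')=(-4)^{-l}\sum_{s\in\{\pm1\}^{2l}}s_1\cdots s_{2l}\;\Psi\Big(\frac1L\sum_{i=1}^{2l}s_ia_i\Big). \tag{3}$$

Define $\hat A(P,P')$ in the same way, with the average over the $n$ features in place of the expectation.

**Lemma 2.** *(a) Let $\omega_l(w)=\int\sin^{2l}(h/L)\,\nu_w(dh)$. For probes of length $l\le d$,*

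$$A(P,P')=\sum_{w\in\mathcal G}\omega_l(w)P(w)P'(w),\qquad \omega_l(w)\ge\omega,\qquad A(P,P)\le1. \tag{4}$$

*(b) Let $\epsilon,\delta\in(0,1]$ and $n\ge16\,e^{24d}\epsilon^{-2}\ln\big(4(2T+1)^{4d}/\delta\big)$. With probability at least $1-\delta$, we have $|\hat A(P,P')-A(P,P')|\le\epsilon$ for all admissible $P,P'$ of equal length.*

Given a triangular system for $\mathcal C$, let $\mathcal C_l$ consist of the candidates whose probe has length $l$. For $v\in\mathcal C_l$, we consider the linear program

$$\max_{\gamma\in\mathbb R_{\ge0}^{\mathcal C}}\ \gamma_v\quad\text{s.t.}\quad\Big|\sum_{z\in\mathcal C}\gamma_zP_x(z)P_y(z)-\hat A(P_x,P_y)\Big|\le\epsilon\quad\forall\,x,y\in\mathcal C_l. \tag{5}$$

We say that $v$ is *selected* if the optimal value is at least $\omega$. For $\tau\le T$, let $\mathcal G_\tau$ be the family of non-empty traces $w\cap[\tau]$ with $w\in\mathcal G$.

**Theorem 1.** *Let $r\ge1$ be an integer, let $\epsilon=\omega^2N^{-3r-5}$, and assume the event of Lemma 2(b). Let $\mathcal C\supseteq\mathcal G_\tau$ be a family of at most $N$ non-empty subsets of $[\tau]$, with a triangular system from Lemma 1. Then:*

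*(a) every member of $\mathcal G_\tau$ is selected;*

*(b) fewer than $2K$ members of each $\mathcal C_l$ are selected;*

*(c) if all the probes have the same length, at most $2^{-r}|\mathcal C|$ sets outside $\mathcal G_\tau$ are selected.*

The theorem does not claim that (5) is well conditioned. Some false candidates may fit the data very well. Part (b) says that $2K$ candidates cannot all do so, since they would give a large determinant to a matrix that is close to rank $K$. Part (c) says that each further factor of $N^3$ in accuracy halves the bound on the false candidates.

The determinant factorization is of the type found by Wilf (1968) and Lindström (1969). The use of Hadamard's inequality resembles Wilkinson's (1961) analysis of pivot growth.

## 4. Active-set Algorithm

It remains to produce candidates that include the true groups. Following the prefix search of Dvir et al. (2012), we add one task at a time. Each step doubles the active set, and Theorem 1 shrinks it again. The active set need not be closed under taking subsets, so large groups cost no more than small ones.

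The last stage needs probes of equal length. It is run under the following condition.

**(E)** Either every group is known to have at least $d$ tasks, or $\sigma^2d\le L^2$.

---

**Algorithm 1** Active-set discovery of groups

**Input:** $Y^1,\dots,Y^n$; the bounds $K,\rho,L,\sigma$; a tolerance $\eta\in(0,1]$.
**Output:** a list $\mathcal W$.

1. Set $r=\lceil\log(2/\eta)\rceil$, $\epsilon=\omega^2N^{-3r-5}$ and $\mathcal W=\emptyset$.
2. For $\tau=1,\dots,T$:
   * let $\mathcal C=\mathcal W\cup\{x\cup\{\tau\}:x\in\mathcal W\}\cup\{\{\tau\}\}$, and abort if $|\mathcal C|>N$;
   * let $\mathcal W$ consist of the members of $\mathcal C$ selected by (5).
3. If (E) holds:
   * in its first case, delete the sets with fewer than $d$ tasks;
   * twice, replace $\mathcal W$ by its selected members, using probes of length $d$.

---

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\eta,\delta\in(0,1]$ and*

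$$n\ge n_0\log(2T/\delta),\qquad n_0=\rho^{-4}K^{C\log(L/\eta)}.$$

*For every instance of the model, the following hold with probability at least $1-\delta$.*

*(a) The output of Algorithm 1 contains $\mathcal G$ and has fewer than $2Kd=O(K\log K)$ members.*

*(b) Under (E), fewer than $\eta K$ of its members lie outside $\mathcal G$.*

*The running time is $K^{O(1)}T(n+T)$, up to factors polylogarithmic in $n$.*

Suppose that $L$ and $\eta$ are constants and $\rho\ge K^{-O(1)}$. Then $\mathrm{poly}(K)\log T$ features and $\mathrm{poly}(K,T)$ time suffice. A multi-task learner can afterwards work with the short list in place of the $2^T$ subsets.

Since $L$ is only an upper bound, (E) can always be arranged by increasing it. This adds $O(\log\log K)$ to the exponent. Taking $\eta=1/K$ then returns exactly $\mathcal G$, with exponent $O(\log(KL))$. That is the order obtained by Wigderson & Yehudayoff (2012) for population recovery.

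## 5. Optimality and Extensions

The exponent in Theorem 2 has to grow with $L$, even for a learner that may return a much longer list.

**Theorem 3.** *Let $K=2^k$ with $k\ge1$, and let $T=4k$, $\rho=1/K$ and $\sigma=L$. Suppose that a procedure returns at most $K^4/4$ sets, and that on every instance they include $\mathcal G$ with probability at least $1/2$. Then*

$$n\ge\tfrac14K^{(\log L)/7-4}.$$

For $\rho=1/K$ and $L$ above an absolute constant, the number of features needed is thus $K^{\Theta(\log L)}$, up to a factor $\log T$. Algorithm 1 attains this in time polynomial in the size of the data.

The first extension covers a common sparse prior that is not of the form (2).

**Corollary 1.** *Let $h_w^j$ be $N(0,v_w)$ with probability $\pi_w$ and zero otherwise. Assume that $v_w\ge1$, that $\rho\le\pi_w\le1/2$, and that $\sum_{w\ni t}\pi_w\le\lambda$ for all $t$, where $\lambda\ge1$. After a rescaling, Algorithm 1 satisfies Theorem 2 with $n_0=\rho^{-4}K^{C(\lambda+\sigma^2+\log(1/\eta))}$, where (E) is restricted to its first case.*

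The second extension starts from labelled examples. Let $f_t\in\mathbb R^n$ have entries $f_t^j=\sum_{w\ni t}h_w^j$, with weights as in Section 2. Task $t$ has $m$ independent examples with $\mathbf x_{ti}\sim N(0,I_n)$ and $y_{ti}=\langle f_t,\mathbf x_{ti}\rangle+N(0,\sigma_0^2)$, where $\sigma_0>0$.

**Corollary 2.** *Suppose that $\mathbb E(f_t^j)^4\le\kappa\,(\mathbb E(f_t^j)^2)^2$ for all $t$, where $\kappa\ge1$, and that*

$$m\ge\max_t\frac{\mathbb E\|f_t\|^2+\sigma_0^2}{\sigma^2},\qquad \min(m,\,n/\kappa)\ge\frac{n_0T}{\delta},$$

*with $n_0$ as in Theorem 2 for a larger $C$. Run Algorithm 1 on $Y_t=\frac1m\sum_iy_{ti}\mathbf x_{ti}$. Then (a) and (b) of Theorem 2 hold with probability at least $1-2\delta$.*

Fix sparse weight distributions and let $\sigma=L$ be a large constant. For large $n$, the number of examples per task may then be any fixed fraction of the number of features that the task uses. So the groups can be found with fewer examples per task than non-zero parameters.

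## 6. Conclusions

Arbitrary overlapping groups of tasks can be located in the power set in time polynomial in their number, with the optimal dependence of the exponent on the noise level. The polynomial guarantee allows some spurious groups. For exact recovery we obtain only a quasi-polynomial bound, and we do not know whether a polynomial one holds. We have not optimized the constants or evaluated the method empirically.

## Appendix: Proofs

### Proof of Lemma 1

It is enough to find a member $x\in\mathcal C$ and a probe that equals 1 on $x$ and 0 on all other members. We then put $x$ first, remove it, and repeat.

Start with $\mathcal D=\mathcal C$ and the empty sequence. Call a task *live* if it lies in some but not all members of $\mathcal D$. While $|\mathcal D|\ge2$, apply one of two steps.

1. Suppose that some live task $t$ lies in at most $\frac23|\mathcal D|$ members. Append $e_t$, and keep in $\mathcal D$ only the members containing $t$.
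2. Otherwise every live task lies in more than $\frac23|\mathcal D|$ members, which forces $|\mathcal D|\ge3$. The live tasks cannot all split $\mathcal D$ in the same way, for then $|\mathcal D|\le2$. So there are live tasks $t,t'$ and a member containing $t$ but not $t'$. Append $e_t$ and $e_t-e_{t'}$, and keep only such members. There are fewer than $\frac13|\mathcal D|$ of them.

After each step $\mathcal D$ is non-empty, and on $\mathcal C$ the product of the appended forms is the indicator of $\mathcal D$. A task that has been used is never live again, so it occurs in at most two vectors.

The process ends with $\mathcal D=\{x\}$ and a length $l$ satisfying $(3/2)^l\le N\le(3/2)^d$. If $l<2$, append $e_t$ for some $t\in x$ until $l=2$. The resulting probe is admissible.

Appending $e_t$ with $t\in x$ preserves the required values. A probe of length $l$ built above involves at most $l$ tasks. So if $|x|\ge d$, we can reach length $d$ with distinct unused tasks of $x$. If $\sigma^2d\le L^2$, we may instead repeat one task of $x$. ∎

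### Proof of Lemma 2

(a) By independence and (2),

$$\Psi(u)=-\tfrac12u^\top\Sigma u+\sum_{w\in\mathcal G}\int\big(\cos(h\langle u,\mathbf 1_w\rangle)-1\big)\,\nu_w(dh). \tag{6}$$

The signed sum in (3) annihilates polynomials in $u$ of degree less than $2l$. As $2l\ge4$, it removes the quadratic term and the constants $-1$. To the cosines we apply the identity

$$(-4)^{-l}\sum_ss_1\cdots s_{2l}\cos\Big(\sum_is_i\theta_i\Big)=\prod_{i=1}^{2l}\sin\theta_i,$$

with $\theta_i=h\langle a_i,\mathbf 1_w\rangle/L$. Since $\langle a_i,\mathbf 1_w\rangle\in\{0,\pm1\}$, we have $\sin\theta_i=\langle a_i,\mathbf 1_w\rangle\sin(h/L)$. This gives the formula for $A(P,P')$.

For $1/2\le|h|\le1$ we have $|\sin(h/L)|\ge1/(4L)$, so visibility gives $\omega_l(w)\ge\omega$. Finally, $P$ contains some $e_t$, and $\sin^{2l}(h/L)\le|h|/L$. The load bound then gives $A(P,P)\le\sum_{w\ni t}\omega_l(w)\le1$.

(b) Let $U$ be the set of arguments of $\Psi$ that occur in (3) for admissible probes. For $u\in U$, the vector $Lu$ is integral and $\|u\|_1\le4d/L$. Hence $|U|\le(2T+1)^{4d}$.

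We also have $\sigma^2\|u\|_2^2\le16d$. If $\sigma^2d\le L^2$, this follows from $\|u\|_2\le\|u\|_1$. Otherwise $\|u\|_\infty\le4/L$, and it follows from $\|u\|_2^2\le\|u\|_1\|u\|_\infty$ and $\sigma\le L$.

Using $1-\cos\theta\le|\theta|$ and the load bound in (6), we get

$$-\Psi(u)\le8d+L\|u\|_1\le12d.$$

So the characteristic function has modulus at least $e^{-12d}$ on $U$.

Put $\zeta=\epsilon e^{-12d}/2$. Apply Hoeffding's inequality to the real and imaginary parts. The empirical characteristic function is within $\zeta$ of the true one on all of $U$, except with probability $4|U|e^{-n\zeta^2/4}\le\delta$. On this event the ratio of the moduli lies within $\epsilon/2$ of 1, so their logarithms differ by at most $\epsilon$. The coefficients in (3) have total absolute value 1, and the claim follows. ∎

### Proof of Theorem 1

Fix a length $l$. For $\gamma\in\mathbb R^{\mathcal C}$, let $\mathbf B(\gamma)$ be the matrix with entries $\sum_z\gamma_zP_x(z)P_y(z)$, for $x,y\in\mathcal C_l$. For $S\subseteq\mathcal C_l$, let $\mathbf B_S(\gamma)$ be its principal submatrix on $S$, and let $\mathbf V_S=(P_x(z))_{x,z\in S}$. The matrix $\mathbf V_S$ is triangular with unit diagonal, so $\det\mathbf V_S=1$.

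Define

$$\gamma^*_z=\sum_{w\in\mathcal G:\ w\cap[\tau]=z}\omega_l(w).$$

This vector is supported on $\mathcal G_\tau$, where it is at least $\omega$. The probes involve only tasks in $[\tau]$ and vanish on the empty set. Hence (4) shows that $\mathbf B(\gamma^*)$ has entries $A(P_x,P_y)$.

(a) By Lemma 2(b), $\gamma^*$ is feasible in (5). So every member of $\mathcal G_\tau\cap\mathcal C_l$ is selected.

For the other two parts, let $S\subseteq\mathcal C_l$ be any non-empty family of selected sets. Average the optimal solutions of (5) over $v\in S$. The result is a feasible $\bar\gamma\ge0$ such that

$$\bar\gamma_v\ge\omega/N\ \text{ for }v\in S,\qquad |\mathbf B(\bar\gamma-\gamma^*)|\le2\epsilon\ \text{ entrywise}. \tag{7}$$

(b) Suppose that $M=|S|\ge2K$. By (7),

$$\frac\omega N\mathbf V_S\mathbf V_S^\top\ \preceq\ \mathbf B_S(\bar\gamma)\ \preceq\ \mathbf B_S(\gamma^*)+2N\epsilon I.$$

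The matrix $\mathbf B_S(\gamma^*)$ is positive semidefinite, with rank at most $K$ and, by (4), trace at most $N$. Taking determinants gives

$$(\omega/N)^M\le(2N)^K(2N\epsilon)^{M-K}\le(2N\sqrt\epsilon)^M.$$

Thus $\epsilon\ge\omega^2/(4N^4)$, which contradicts the choice of $\epsilon$.

(c) Now $\mathcal C_l=\mathcal C$. Let $S$ consist of the selected sets outside $\mathcal G_\tau$, which we may assume is non-empty. Put $g=\bar\gamma-\gamma^*$ and $S_\theta=\{z:|g_z|>\theta\}$. We claim that

$$|S_{N^3\theta}|\le\tfrac12|S_\theta|\qquad\text{for all }\theta\ge2\epsilon. \tag{8}$$

Let $M=|S_\theta|\ge1$, and consider

$$\mathbf H=\mathbf V_{S_\theta}\,\mathrm{diag}(g_z:z\in S_\theta)\,\mathbf V_{S_\theta}^\top.$$

This matrix is obtained from $\mathbf B_{S_\theta}(g)$ by deleting at most $N-1$ terms, each with $|g_z|\le\theta$. By (7), its entries are at most $2\epsilon+(N-1)\theta\le N\theta$ in absolute value. Hadamard's inequality gives

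$$\theta^MN^{3|S_{N^3\theta}|}\ \le\ \prod_{z\in S_\theta}|g_z|\ =\ |\det\mathbf H|\ \le\ (N^{3/2}\theta)^M.$$

This proves (8).

Apply (8) $r$ times, starting from $\theta=2\epsilon$. At most $2^{-r}|\mathcal C|$ entries of $g$ exceed $2\epsilon N^{3r}$ in absolute value. But every $v\in S$ has $g_v\ge\omega/N>2\epsilon N^{3r}$. ∎

### Proof of Theorem 2

We have

$$e^{24d}\epsilon^{-2}=\rho^{-4}e^{24d}(4L)^{8d}N^{6r+10}\le\rho^{-4}K^{O(\log(L/\eta))}.$$

So for large $C$, the event of Lemma 2(b) has probability at least $1-\delta$. It covers all admissible probes at once, so it does not matter that the algorithm chooses them from the data. Assume that this event holds.

We show by induction that after round $\tau$ we have $\mathcal W\supseteq\mathcal G_\tau$ and $|\mathcal W|<2K(d-1)$. This is true for $\tau=0$. Given the claim for $\tau-1$, the family $\mathcal C$ contains $\mathcal G_\tau$ and has at most $2|\mathcal W|+1\le N$ members. There are $d-1$ possible probe lengths, so Theorem 1(a) and (b) give the claim for $\tau$. Since $\mathcal G_T=\mathcal G$, this proves (a).

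In step 3, neither the deletion nor the selections lose a true group. All probes now have length $d$, so the first selection leaves fewer than $2K$ sets, by Theorem 1(b). By Theorem 1(c), the second leaves fewer than $2^{-r}\cdot2K\le\eta K$ false ones.

There are at most $T+2$ rounds. Each builds the probes in time $T\cdot\mathrm{poly}(N)$ and evaluates at most $N^24^d=K^{O(1)}$ averages, each in time $O(nd)$. It then solves at most $N$ linear programs of size $\mathrm{poly}(N,\log(1/\epsilon))$. ∎

### Proof of Theorem 3

Identify subsets of $[T]$ with vectors in $\mathbb F_2^T$. A uniformly random $k\times4k$ binary matrix annihilates some non-zero vector of weight at most $k/7$ with probability at most $2^{4kH(1/28)-k}<1$, where $H$ is the binary entropy. So there is a linear code $D$ with $|D|\le K$ whose non-zero dual words all have weight greater than $k/7$.

For $z\in\mathbb F_2^T$, let $\mathcal G$ consist of the non-empty members of $z+D$. Let the weights be Poisson with mean $1/|D|$, and let the noise law be $\Gamma=N(0,L^2I)$. The assumptions of Section 2 hold.

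Write $q_z$ for the uniform law on $z+D$, viewed as a subset of $\{0,1\}^T\subset\mathbb R^T$. Then $Y^1$ has law

$$\mu_z=\sum_{i\ge0}\frac{e^{-1}}{i!}\,q_z^{*i}*\Gamma.$$

Define $\mu$ in the same way from the uniform law $q$ on $\{0,1\}^T$. Replacing one convolution factor at a time gives

$$\|\mu_z-\mu\|_1\le\|(q_z-q)*\Gamma\|_1.$$

By Fourier expansion on $\mathbb F_2^T$,

$$q_z-q=\sum_{S\in D^\perp\setminus\{0\}}\pm\bigotimes_{t\in S}\frac{\delta_0-\delta_1}2\bigotimes_{t\notin S}\frac{\delta_0+\delta_1}2.$$

Also $\|\frac12(\delta_0-\delta_1)*N(0,L^2)\|_1\le1/L$. Hence $\|\mu_z-\mu\|_1\le2^TL^{-k/7}=K^{4-(\log L)/7}$.

Choose $z$ uniformly at random. Success implies that $z$ is empty or is on the list. With data from $\mu^{\otimes n}$, independent of $z$, this event has probability at most $1/4+K^{-4}\le5/16$. With data from $\mu_z^{\otimes n}$, it has probability at least $1/2$. Therefore $\frac n2K^{4-(\log L)/7}\ge\frac3{16}$, which implies the claim. ∎

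### Proof of Corollary 1

Omit the factor $1/L$ in (3), and use only probes in which each task occurs at most twice.

Put $\pi'=\pi_w/(1-\pi_w)\le1$ and $\chi(s)=\ln(1+\pi'e^{-v_ws^2/2})$. Group $w$ contributes $\ln(1-\pi_w)+\chi(\langle u,\mathbf 1_w\rangle)$ to $\Psi(u)$. If some $\langle a_i,\mathbf 1_w\rangle$ is zero, its contribution to (3) cancels on summing over $s_i$. Otherwise, absorb these signs into the $s_i$. This gives the formula in (4), with

$$4^l\omega_l(w)=\binom{2l}l\chi(0)+2\sum_{i=1}^l(-1)^i\binom{2l}{l+i}\chi(2i).$$

The terms of the last sum alternate in sign and decrease in size. Moreover $\pi'\ln2\le\chi(0)\le\pi'$ and $\chi(2)\le\pi'e^{-2}$. It follows that

$$\frac{\pi_w}{3(2l+1)}\le\omega_l(w)\le2\pi_w.$$

After dividing $A$ and $\hat A$ by $2\lambda$, all of (4) holds with $\omega=\rho/(6\lambda(2d+1))$.

Each argument $u$ is an integer vector with $\|u\|_1\le4d$ and $\|u\|_2^2\le16d$. A group contributes at most $2\pi_w$ to $-\Psi(u)$, and nothing if it misses the support of $u$. Thus $-\Psi(u)\le8(\sigma^2+\lambda)d$. With this bound in place of $12d$, the proofs of Lemma 2(b), Theorem 1 and Theorem 2 apply unchanged. ∎

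### Proof of Corollary 2

Fix $t$ and write $f=f_t$. Put

$$s^2=\|f\|^2+\sigma_0^2,\qquad \alpha=\frac{\sum_iy_{ti}^2}{ms^2},\qquad \beta^2=\frac{\alpha s^2}m,\qquad \sigma_t^2=\mathbb E\beta^2\le\sigma^2.$$

Then $m\alpha$ is $\chi^2_m$ and is independent of $f$. Gaussian conditioning on the labels gives the representation

$$Y_t=\alpha f+\beta\,(I-ff^\top/s^2)^{1/2}g_t.$$

Here the $g_t$ are standard Gaussian vectors, independent of each other, of the weights and of the labels. The vectors $f_t+\sigma_tg_t$ follow model (1) exactly. The remainder is

$$\Delta_t=Y_t-f-\sigma_tg_t=(\alpha-1)f+(\beta-\sigma_t)g_t+\beta\big((I-ff^\top/s^2)^{1/2}-I\big)g_t.$$

The first and third terms have expected squared norms at most $2\sigma_t^2$ and $\sigma_t^2$. For the second term,

$$\mathbb E(\beta-\sigma_t)^2\le\frac{\mathrm{Var}(\beta^2)}{\sigma_t^2}\le\sigma_t^2\Big(\frac2m+\frac{3\kappa}n\Big).$$

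Hence $\mathbb E\|\Delta_t\|^2/n\le18\sigma^2(1/m+\kappa/n)$.

Let $\zeta$ be as in the proof of Lemma 2. By Markov's inequality and the assumption on $\min(m,n/\kappa)$, with probability at least $1-\delta$ we have $\|\Delta_t\|/\sqrt n\le\zeta L/(8d)$ for every $t$. On $U$, the remainders then change the empirical characteristic function by at most

$$\|u\|_1\max_t\frac{\|\Delta_t\|}{\sqrt n}\le\frac\zeta2.$$

For large $C$, the sampling error is also at most $\zeta/2$ with probability at least $1-\delta$. So the conclusion of Lemma 2(b) holds with probability at least $1-2\delta$. The proof of Theorem 2 uses nothing else about the data. ∎
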